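# Eigenvalue Growth and the Evaluation Complexity of Asymmetric Variational Inequality Problems with Indefinite Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** Fukushima's regularized gap function can be minimized globally by descent methods when the Jacobian of the variational inequality problem is positive definite. We ask how indefinite the Jacobian may be if a global minimum is still to be approximated efficiently. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of its symmetric part, and suppose that $\lambda_1\ge-\nu$ on a compact convex feasible set. We show that if $\lambda_{k+1}\ge Kk\nu$ on this set for some $k\geq1$, where $K$ is an absolute constant, then the problem can be solved with a number of evaluations and projections that is independent of the dimension. For fixed $k$ this number is polynomial in the Lipschitz constant and the reciprocal accuracy. The $k$ exceptional directions may vary with the point. Conversely, there is an absolute constant $c>0$ such that, for every fixed $k$, the bounds $\lambda_j\ge c\nu\min\{j,k\}$ for all $j\ge2$ admit problems that require exponentially many evaluations in the dimension, at fixed accuracy and Lipschitz constant. Up to a constant factor, these results classify all bounded sequences of uniform lower bounds on the eigenvalues.

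## 1 Introduction

Let $S\subset R^n$ be a nonempty compact convex set of diameter at most $D$, and let $F$ be a continuously differentiable mapping from a neighborhood of $S$ into $R^n$. The variational inequality problem asks for a point $x^*$ with

$$x^*\in S,\qquad \langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in S. \tag{1.1}$$

We do not assume that the Jacobian $\nabla F(x)$ is symmetric. The eigenvalues of its symmetric part are denoted by $\lambda_1(x)\le\dots\le\lambda_n(x)$.

Problem (1.1) is equivalent to minimizing over $S$ either Auslender's gap function [3]

$$g(x)=\max\{\langle F(x),x-y\rangle\mid y\in S\}$$

or Fukushima's differentiable regularization [10]

$$f(x)=\max\{\langle F(x),x-y\rangle-\tfrac12\langle y-x,G(y-x)\rangle\mid y\in S\},$$

where $G$ is symmetric positive definite. On $S$ we have $0\le f\le g$, and both functions vanish exactly at the solutions. The equivalence holds for every $F$, but it calls for a global minimizer. Fukushima showed that descent methods find one when $\lambda_1(x)>0$ on $S$. Some hypothesis is unavoidable, since the general problem needs exponentially many evaluations of $F$ [11,18]. Even quadratic problems on a ball are PPAD-complete [2].

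Several classes of nonmonotone problems can nevertheless be solved. One may assume a Minty or weak Minty solution [1,9], a condition on how expansion varies with the residual [8], or an error bound for $f$ with a suitable starting point [20]. These assumptions involve the solutions or the values of $F$, and not only its Jacobian. For unconstrained flows, $\lambda_1+\lambda_2>0$ implies convergence of bounded trajectories [13], but it permits only one negative eigenvalue. Any fixed number of exceptional directions is permitted in indefinite quadratic programming [19] and in games of fixed rank [12]. There the exceptional directions span a fixed, known subspace, which can be searched with a grid.

For a nonlinear mapping the eigenvectors move with $x$, and no such subspace is available. This raises the question of which lower bounds on the eigenvalues alone can replace positive definiteness. We answer it up to a constant factor. The sufficient condition is that, for some $\nu>0$ and some integer $k\ge1$,

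$$\lambda_1(x)\ge-\nu\quad\text{and}\quad\lambda_{k+1}(x)\ge Kk\nu\qquad\text{for all }x\in S. \tag{1.2}$$

For each $0<\eta\le1$ we find constants $K$ and $C$, depending only on $\eta$, with the following property. Under (1.2), a point with $f(x)\le g(x)\le\varepsilon\nu D^2$, where $0<\varepsilon\le1$, is obtained from at most

$$C^k\varepsilon^{-(1+\eta)k-1}$$

strongly monotone subproblems on $S$, whatever the dimension $n$.

Linear growth in $k$ cannot be relaxed. For a small absolute constant $c$ and every fixed $k$, we construct problems with $\lambda_1\ge-\nu$ and $\lambda_j\ge c\nu\min\{j,k\}$ for all $j\ge2$ on which every method, even a randomized one, needs exponentially many evaluations in $n$. These problems have at most one negative eigenvalue.

Section 2 collects facts about the proximal mapping. Section 3 shows that under (1.2) this mapping sends every bounded set close to an affine subspace of low dimension. Section 4 builds a method on this property. Section 5 proves the lower bound and the resulting classification, and Section 6 discusses special cases and limitations.

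## 2 Preliminaries

All vector norms are Euclidean, matrix norms are the induced ones, and $[t]_+=\max\{t,0\}$. A condition on $\lambda_j$ with $j>n$ is void. By the Courant–Fischer theorem, $\lambda_j(x)\ge\mu$ if and only if $\langle v,\nabla F(x)v\rangle\ge\mu\|v\|^2$ on some subspace of codimension at most $j-1$.

In Sections 2–4 we assume $\lambda_1\ge-\nu$ on $S$, where $\nu>0$. For each $x\in R^n$, the mapping

$$F_x(y)=F(y)+2\nu(y-x)$$

is then strongly monotone on $S$ with modulus $\nu$. Hence there is exactly one point $J(x)\in S$ such that

$$\langle F_x(J(x)),y-J(x)\rangle\ge0\quad\text{for all }y\in S. \tag{2.1}$$

This is the proximal mapping [17], and its fixed points are the solutions of (1.1). Adding the inequalities (2.1) for $x$ and $x'$ gives $\nu\|J(x)-J(x')\|^2\le2\nu\langle x-x',J(x)-J(x')\rangle$. Therefore

$$\|J(x)-J(x')\|\le2\|x-x'\|. \tag{2.2}$$

The classical projection method approximates $J(x)$ at a cost that does not depend on $n$.

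**Proposition 2.1** *Let $0<\delta\le D$. If $y\in S$ satisfies*

$$\langle F_x(y),y-w\rangle\le\nu\delta^2/100\quad\text{for all }w\in S, \tag{2.3}$$

*then $\|y-J(x)\|\le\delta/10$. If $\|\nabla F\|\le L$ on $S$ and $\kappa=2+L/\nu$, such a point can be computed with $O(\kappa^2\log(\kappa D/\delta))$ evaluations of $F$ and projections onto $S$.*

**Proof** Strong monotonicity and (2.1) give $\nu\|y-J(x)\|^2\le\langle F_x(y),y-J(x)\rangle$, which proves the first assertion.

The mapping $F_x$ has Lipschitz constant $\kappa\nu$ on $S$. Thus the iteration $y^{i+1}=\mathrm{Proj}_S(y^i-F_x(y^i)/(\kappa^2\nu))$, started in $S$, contracts with factor $(1-\kappa^{-2})^{1/2}$. The optimality condition for the projection yields, for $w\in S$,

$$\langle F_x(y^{i+1}),y^{i+1}-w\rangle\le(\kappa^2+\kappa)\nu D\|y^{i+1}-y^i\|\le2\kappa^2\nu D^2(1-\kappa^{-2})^{i/2}.\qquad\square$$

We write $\tilde J(x)$ for a computed point satisfying (2.3).

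## 3 Flatness of the proximal mapping

It is classical that a mapping whose derivative is small in all but $k$ directions flattens sufficiently small balls [14]. This does not give a bound independent of $n$, because exponentially many small balls may be needed to cover $S$. We shall prove flattening at every scale.

The idea is suggested by Minty's theorem that the range of a maximal monotone mapping is almost convex [15]. If finitely many points are nearly solutions, monotonicity restricts $F$ on their whole convex hull, and this leaves room for only a few large eigenvalues.

**Theorem 3.1** *Let $0<\eta\le1$, $0<\theta\le1$ and $\sigma=(\theta/4)^{3/\eta}$. Suppose that (1.2) holds with $K=4000/(\eta\sigma)^2$. Let $X\subset R^n$ have diameter at most $r$, and let $x_0\in X$. Then $J(X)$ lies within distance $\theta r$ of an affine subspace through $J(x_0)$ of dimension at most $(1+\eta)k$.*

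**Proof** Put $\ell=\lceil\eta k/2\rceil$ and $m=k+2\ell-1$. Then

$$m-1\le(1+\eta)k,\qquad m\le3k,\qquad m/\ell\le4/\eta,\qquad k+\ell\le3\ell/\eta. \tag{3.1}$$

Suppose the conclusion fails, and let $y_0=J(x_0)$. We can successively choose $y_i=J(x_i)$ with $x_i\in X$, $i=1,\dots,m$, each at distance greater than $\theta r$ from the affine hull of its predecessors. By (2.2), the vectors $v_i=(y_i-y_0)/(2r)$ have norm at most one. Each is at distance greater than $\theta/2$ from the span of the earlier ones.

We first show that, for every subspace $W$ of dimension $k$,

$$\mathrm{dist}(v_i,W)>\sigma\quad\text{for at least }\ell\text{ indices }i. \tag{3.2}$$

Otherwise $k+\ell$ of the vectors are within $\sigma$ of $W$. Their exterior product has norm greater than $(\theta/2)^{k+\ell}$, by Gram–Schmidt orthogonalization in the original order. Now split each factor into its components in $W$ and $W^\perp$ and expand. Every nonzero term has at least $\ell$ factors from $W^\perp$. By (3.1), the norm is at most $2^{k+\ell}\sigma^\ell\le(\theta/2)^{k+\ell}$. This contradiction proves (3.2).

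For $p$ in the cube $Q=[\frac1{4m},\frac1{2m}]^m$, define

$$y(p)=y_0+\sum_{i=1}^mp_i(y_i-y_0),\qquad h_i(p)=\frac{\langle F_{x_0}(y(p)),y_i-y_0\rangle}{4\nu r^2}.$$

The point $y=y(p)$ belongs to the convex hull of $y_0,\dots,y_m$, which has diameter at most $2r$. Monotonicity of $F_{x_0}$ and (2.1) give, for $i=0,\dots,m$,

$$\langle F_{x_0}(y),y-y_i\rangle\ge\langle F_{x_0}(y_i),y-y_i\rangle\ge2\nu\langle x_i-x_0,y-y_i\rangle.$$

Write $s=\sum_ip_ih_i$. The case $i=0$ says that $s\ge0$, and the other cases give $h_i\le s+1$. Since $\sum_ip_i\le1/2$, we obtain $s\le(s+1)/2$. Hence $s\le1$ and $h_i\le2$. The functions $q_i=2-h_i$ satisfy $\sum_ip_iq_i\le1$, and therefore

$$q_i\ge0,\qquad\sum_{i=1}^mq_i\le4m\qquad\text{on }Q. \tag{3.3}$$

Let $W(p)$ be spanned by orthonormal eigenvectors belonging to $\lambda_1(y(p)),\dots,\lambda_k(y(p))$. By (1.2),

$$-\frac{\partial q_i}{\partial p_i}=\frac1\nu\langle v_i,(\nabla F(y(p))+2\nu I)v_i\rangle\ge Kk\,\mathrm{dist}(v_i,W(p))^2. \tag{3.4}$$

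Consider the closed sets

$$E_i=\{p\in Q\mid q_i(p)\le8m/\ell,\ \ \partial q_i/\partial p_i\le-Kk\sigma^2\}.$$

By (3.3), fewer than $\ell/2$ of the numbers $q_i(p)$ exceed $8m/\ell$. Thus (3.2) and (3.4) show that every $p\in Q$ lies in at least $\ell/2$ of the sets $E_i$.

On a segment of $Q$ parallel to the $i$th axis, $q_i$ is nonnegative and nonincreasing. The part of this segment in $E_i$ therefore has measure at most $8m/(\ell Kk\sigma^2)$, while the whole segment has length $1/(4m)$. Fubini's theorem gives

$$\frac\ell2\le\sum_{i=1}^m\frac{\mathrm{vol}\,E_i}{\mathrm{vol}\,Q}\le\frac{32m^3}{\ell Kk\sigma^2}.$$

With (3.1) this implies $K\le3072/(\eta\sigma)^2$, contrary to the choice of $K$. $\square$

We shall use the theorem in the following form.

**Proposition 3.1** *Let $0<\eta\le1$, $\theta=20^{-3/\eta}$ and $N=\theta^{-(1+\eta)k}$. There is a constant $K(\eta)$ such that, if (1.2) holds with $K=K(\eta)$, every set $X$ of diameter at most $r$ can be partitioned into at most $N$ parts whose images under $J$ have diameter at most $\theta r$.*

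**Proof** Apply Theorem 3.1 with $\eta/3$ and $\theta/4$. The projection of $J(X)$ onto the resulting subspace lies in a ball of radius $2r$ and dimension $d\le(1+\eta/3)k$. By comparison of volumes, this ball has a $(\theta r/4)$-net of cardinality at most

$$(1+16/\theta)^d\le(20/\theta)^d\le\theta^{-(1+\eta/3)^2k}\le N.$$

Assign each $x\in X$ to a net point within $\theta r/2$ of $J(x)$. $\square$

## 4 A continuation method

Proposition 3.1 says that there are few well separated approximate solutions, but not where they are. We locate one by continuation, forming trial points only from values of $J$ that have already been computed.

Fix $\bar x\in S$ and $0<\varepsilon\le1$, and put $\delta=\varepsilon D/9$ and $M=\lceil90/\varepsilon\rceil$. The numbers $0,1/M,\dots,1$ will be called grid points. For $(t,z)\in[0,1]\times S$ define

$$J_t(z)=J((1-t)\bar x+tz),\qquad d((t,z),(t',z'))=D|t-t'|+\|z-z'\|.$$

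By (2.2),

$$\|J_t(z)-J_{t'}(z')\|\le2d((t,z),(t',z')). \tag{4.1}$$

The method keeps a finite set $V\subset[0,1]\times S$. Take members $(s_1,v_1),\dots,(s_{100},v_{100})$ of $V$, not necessarily distinct, all within distance $6\delta$ of the first. If $z$ is the mean of $v_1,\dots,v_{100}$ and $t$ is a grid point with $D|t-s_1|\le6\delta$, we call $(t,z)$ a *trial pair*.

**Step 0.** Set $V=\{(0,\tilde J(\bar x))\}$.

**Step 1.** Choose a trial pair $(t,z)$ that has not been examined, and compute $y=\tilde J((1-t)\bar x+tz)$.

**Step 2.** If $\|y-z\|>4\delta$, return to Step 1.

**Step 3.** If $t=1$, stop with output $y$. Otherwise add $(t,y)$ to $V$ if $d((t,y),V)>\delta$, and return to Step 1.

The next proof combines Schauder's projection, the continuation principle of Browder [5], and Maurey's sampling argument. The last of these was applied to equilibrium computation in [4].

**Proposition 4.1** *As long as the method has not stopped, an unexamined trial pair exists.*

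**Proof** Suppose that all trial pairs of the current set $V$ have been examined. Put $\Delta(t,z)=d((t,J_t(z)),V)$. For each $(s,v)\in V$ give the point $v$ the weight $[3\delta-d((t,J_t(z)),(s,v))]_+$, and give $\bar x$ the additional weight $[\Delta(t,z)-2\delta]_+$. The total weight is positive. The weighted mean $\pi(t,z)$ is therefore a continuous mapping of $[0,1]\times S$ into $S$. We claim that

$$z=\pi(t,z)\ \text{ and }\ \Delta(t,z)\le2\delta\quad\Longrightarrow\quad t<1\ \text{ and }\ \Delta(t,z)<2\delta. \tag{4.2}$$

Under the premise, $z$ is a weighted mean of points $v$ for which $(s,v)\in V$ is within $3\delta$ of $(t,J_t(z))$. Draw 100 of these members independently according to the weights, and let $z'$ be the mean of their second components. The expectation of $\|z'-z\|^2$ is at most $9\delta^2/100$, so some outcome has $\|z'-z\|\le0.3\delta$. A grid point $t'$ nearest to $t$ satisfies $D|t-t'|\le0.05\delta$. Thus $(t',z')$ is a trial pair.

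Let $y'$ be the point computed for this pair. By (4.1) and Proposition 2.1,

$$\|y'-J_t(z)\|\le0.7\delta+0.1\delta=0.8\delta.$$

Since $\|z'-J_t(z)\|\le3\delta$, the pair passed the test in Step 2. The method did not stop, so $t'<1$ and hence $t<1$. Step 3 also ensures $d((t',y'),V)\le\delta$, whence $\Delta(t,z)\le1.85\delta$. This proves (4.2).

By Brouwer's theorem, the mapping

$$(t,z)\mapsto\big(\mathrm{Proj}_{[0,1]}(t+2\delta-\Delta(t,z)),\ \pi(t,z)\big)$$

has a fixed point. If $\Delta>2\delta$ there, then $t=0$. This is impossible, because $\Delta(0,z)\le\delta/10$ for all $z$ by Step 0. If $\Delta\le2\delta$, then (4.2) gives $t<1$ and $\Delta<2\delta$, so the mapping increases $t$. This is also impossible. $\square$

**Theorem 4.1** *Let $0<\eta\le1$, and suppose that (1.2) holds with $K=K(\eta)$. Then the method stops after at most $C^k\varepsilon^{-(1+\eta)k-1}$ computations of $\tilde J$, where $C$ depends only on $\eta$. Its output $y\in S$ satisfies*

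$$f(y)\le g(y)\le\varepsilon\nu D^2.$$

*If $\|\nabla F\|\le L$ on $S$ and $\kappa=2+L/\nu$, the total number of evaluations of $F$ and projections onto $S$ is*

$$O\big(C^k\varepsilon^{-(1+\eta)k-1}\kappa^2\log(\kappa/\varepsilon)\big).$$

**Proof** Take $\theta$ and $N$ from Proposition 3.1. That proposition also applies to $J_t$, because $z\mapsto(1-t)\bar x+tz$ is nonexpansive. Let

$$Z_t=\{z\in S\mid\|J_t(z)-z\|\le5\delta\}.$$

Each member $(t,y)$ of $V$ comes from a point $z\in Z_t$ with $\|y-z\|\le4\delta$ and $\|y-J_t(z)\|\le\delta/10$. We call $z$ its source. For the initial member we take $z=y$.

For fixed $t$, at most $N$ members have their sources in any one set of diameter at most $20\delta$. To see this, partition that set by Proposition 3.1. Two members with sources in the same part would be at distance at most $20\theta\delta+\delta/5<\delta$, which Step 3 excludes.

Next, Proposition 3.1 splits any subset of $Z_t$ of diameter at most $r$ into at most $N$ parts of diameter at most $\theta r+10\delta$. By induction, $Z_t$ is a union of at most $N^j$ sets of diameter at most $\theta^jD+11\delta$. Choose the least $j\ge0$ with $\theta^j\le\varepsilon$. These diameters are then at most $20\delta$, and $N^j\le N\varepsilon^{-(1+\eta)k}$. Consequently, at every stage,

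$$|V|\le(M+1)N^2\varepsilon^{-(1+\eta)k}\le92N^2\varepsilon^{-(1+\eta)k-1}.$$

Fix $(s_1,v_1)\in V$. At most 125 grid points $t$ satisfy $D|t-s_1|\le6\delta$. The members within $6\delta$ of $(s_1,v_1)$ have their sources within $10\delta$ of $v_1$, so there are at most $125N$ of them. The number of trial pairs is therefore at most $|V|(125N)^{100}$. Since $V$ only grows and no pair is examined twice, Proposition 4.1 shows that the method stops within the stated number of steps.

At termination, $y=\tilde J(z)$ and $\|y-z\|\le4\delta$. By (2.3),

$$g(y)\le\nu\delta^2/100+8\nu\delta D\le9\nu\delta D=\varepsilon\nu D^2.$$

The last assertion follows from Proposition 2.1. $\square$

The method uses neither derivatives of $F$ nor the value of $k$. Its remaining work consists of forming means and comparing distances. For fixed $k$ this work is linear in $n$ and polynomial in $1/\varepsilon$.

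## 5 A lower bound

We now show that (1.2) cannot be weakened by more than a constant factor. The hard mappings combine two parts. One hides a long path, and the other makes the eigenvalues grow linearly without creating approximate solutions.

Fix an integer $k\ge1$ and put $\omega=1/(100k^2)$. There is a set $U$ of $\lfloor\exp(\omega^2n/4)\rfloor$ unit vectors in $R^n$ with

$$|\langle u,u'\rangle|\le\omega\quad\text{for distinct }u,u'\in U.$$

Indeed, by Hoeffding's inequality two independent uniform elements of $\{\pm n^{-1/2}\}^n$ violate this bound with probability at most $2\exp(-\omega^2n/2)$, and a union bound applies. Throughout the construction, $S$ is the convex hull of $U\cup\{0\}$. By a *triangle* we mean the convex hull of $0$ and two members of $U$.

The model for the second part is the mapping with components $\sum_j\min\{x_i,x_j\}$, an expression familiar from serial cost sharing [16]. On the unit simplex these components are at most one. Yet where $x_1>\dots>x_n$, the Jacobian is triangular, and its symmetric part is $\mathrm{diag}(i-\frac12)$ plus a positive semidefinite matrix of rank one.

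**Proposition 5.1** *There is a smooth mapping $B:R^n\to R^n$, depending only on $U$ and $k$, with the following properties.*

*(a) For $x\in S$ and $j=0,\dots,k$, we have $\langle v,\nabla B(x)v\rangle\ge\frac12(j+1)\|v\|^2$ on a subspace of codimension at most $j$. In particular, $B$ is monotone on $S$.*

*(b) On $S$, $\|\nabla B\|$ is bounded by a constant depending only on $k$.*

*(c) On every triangle, $\|B\|\le20$.*

**Proof** Choose a smooth nondecreasing function $\phi$ with $\phi(t)+\phi(-t)=1$ and $\phi(t)=0$ for $t\le-1/k$. Put

$$\xi(t)=\phi(t-2/k),\qquad\psi(t)=\int_{-\infty}^t\phi(s-5/k)\,ds,\qquad h(r,t)=\xi(r)\int_{-\infty}^t\xi(s)\phi(r-s)\,ds.$$

Then $0\le\psi'\le1$, $\psi'(t)=0$ for $t\le4/k$, and $t-6/k\le\psi(t)\le[t]_+$. Also $0\le h(r,t)\le[t]_+$, and $h$ and its derivatives vanish unless $r,t>1/k$. Differentiation gives

$$\partial_2h(r,t)+\partial_2h(t,r)=\xi(r)\xi(t),\qquad\partial_1h\ge0.$$

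For $t\ge r\ge4/k$ we have, more precisely, $\partial_1h(r,t)\ge\int_{r-1/k}^r\phi'(r-s)\,ds=\frac12$.

Write $x_u=\langle u,x\rangle$ and define

$$B(x)=(k+1)x+\sum_{u\in U}\Big(\sum_{u'\in U}h(x_u,x_{u'})-k\psi(x_u)\Big)u.$$

With $d_u=\sum_{u'}\partial_1h(x_u,x_{u'})\ge0$, we obtain

$$\langle v,\nabla B(x)v\rangle=(k+1)\|v\|^2+\sum_u\big(d_u-k\psi'(x_u)\big)\langle u,v\rangle^2+\frac12\Big(\sum_u\xi(x_u)\langle u,v\rangle\Big)^2. \tag{5.1}$$

For $x\in S$ and $A\subset U$ we have $\sum_{u\in A}x_u\le1+|A|\omega$, since this holds on $U\cup\{0\}$. Hence at most $2k$ vectors satisfy $x_u>1/k$. Only these contribute to the sums in $\nabla B(x)$, which proves (b).

Now let $A=\{u\mid x_u>4/k\}$, ordered by decreasing $x_u$. Its $i$th member has $d_u\ge i/2$. The Gram matrix of $A$ has norm at most $1+2k\omega\le1+1/k$. Let $v$ be orthogonal to the first $j$ members of $A$, or to all of them if there are fewer. Then (5.1) is at least

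$$\Big[k+1-\Big(k-\frac{j+1}2\Big)\Big(1+\frac1k\Big)\Big]\|v\|^2\ge\frac{j+1}2\|v\|^2.$$

This proves (a).

Finally, let $x=pu+p'u'$ lie in a triangle. Only $u$ and $u'$ contribute to the sums defining $B(x)$. Since $|x_u-p|\le\omega$, we have $k|p-\psi(x_u)|\le7$, and likewise for $u'$. Thus $\|B(x)\|\le1+2(7+2)\le20$. $\square$

The path construction follows Hirsch, Papadimitriou and Vavasis [11], including their reversal of direction around the path. Widely separated vertices were used in the Euclidean setting by Rubinstein [18]. The additional feature needed here is the bound in (a), which allows only one exceptional direction. Put $\beta=10^{-3}$.

**Proposition 5.2** *There is an absolute constant $C_0\ge1$ such that each sequence $u_1,\dots,u_m$ of $m\ge6$ distinct members of $U$ determines a smooth mapping $T:R^n\to S$ with the following properties.*

*(a) Every value of $T$ lies in a triangle, and $\|\nabla T\|\le C_0$. For each $x$, we have $\langle v,\nabla T(x)v\rangle\le0.7\|v\|^2$ on a subspace of codimension at most one.*

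*(b) If $\|x-T(x)\|<\beta$, then $\langle u_m,x\rangle\ge1/4$.*

*(c) Let $6\le j\le m$. If $\|x\|>2$, or if $\langle u_i,x\rangle<1/4$ for all $i>j-6$, then $T$ coincides near $x$ with the mapping determined by $u_1,\dots,u_j$.*

**Proof** Let $\gamma(s)=0$ for $s\le0$, $\gamma(i)=u_i$ for $i=1,\dots,m$, and $\gamma(s)=u_m$ for $s\ge m$. Interpolate linearly between consecutive integers. The curve $\gamma$ has Lipschitz constant at most 2. If $1\le s\le m$ and $i$ is an integer nearest to $s$, then

$$\langle u_i,\gamma(s)\rangle\ge\tfrac12-\omega. \tag{5.2}$$

We also have

$$\|\gamma(t)-\gamma(s)\|\ge\tfrac14\min\{t-s,1\}\qquad(0\le s<t\le m). \tag{5.3}$$

To verify this, write $\gamma(t)-\gamma(s)=\sum c_iu_i$ using the interpolation coefficients, and let $j=\lceil t\rceil$. If $s\ge j-1$, then $c_j=t-s$. Otherwise

$$2c_j+c_{j-1}=(t-j+1)+\min\{j-1-s,1\}\ge\min\{t-s,1\}.$$

At most four coefficients are nonzero, so the norm is at least $(1-3\omega)\max|c_i|$. This gives (5.3).

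Let $\rho(x)$ be the distance from $x$ to the curve, attained at $\gamma(s_0)$ with $s_0\in[0,m]$. We use two smooth functions $\alpha,\chi$ with values in $[0,1]$ and gradients of norm at most $3/\beta$, such that

$$\alpha=1\text{ if }\rho\le\beta,\quad\alpha=0\text{ if }\rho\ge2\beta,\qquad\chi=1\text{ if }\rho\le2\beta,\quad\chi=0\text{ if }\rho\ge3\beta.$$

To obtain them, take functions of $\rho$ that fall linearly on the middle thirds of $[\beta,2\beta]$ and $[2\beta,3\beta]$, and convolve with a fixed mollifier of radius $\beta/3$.

Let $w$ be a fixed smooth nonincreasing function equal to 1 on $[0,5\beta]$ and to 0 on $[6\beta,\infty)$. For $\rho(x)<4\beta$ put

$$p(x)=\frac{\int_0^ms\,w(\|x-\gamma(s)\|)\,ds}{\int_0^mw(\|x-\gamma(s)\|)\,ds}. \tag{5.4}$$

The denominator is at least $\beta/2$. By (5.3), the integrands vanish unless $|s-s_0|\le0.04$. Hence $|p(x)-s_0|\le0.04$. The gradient of $p$ equals $\int(s-p(x))\nabla_xw\,ds\big/\int w\,ds$, so it is bounded by an absolute constant.

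Fix a smooth function $\zeta$ with $\zeta(s+1)=\zeta(s)+1$, $0\le\zeta'\le4/3$, and $\zeta=0$ on $[-0.1,0.1]$. Then $\gamma\circ\zeta$ is smooth and $|\zeta(s)-s|\le0.9$. Define

$$t(x)=\zeta(p(x)+8\alpha(x)-4),\qquad T(x)=\chi(x)\gamma(t(x))$$

for $\rho(x)<4\beta$, and $T(x)=0$ elsewhere. This mapping is smooth, takes its values in triangles, and has a Jacobian bounded by an absolute constant.

We turn to the last assertion of (a). If $\rho(x)\le2\beta$, then $\nabla\chi(x)=0$, so $\nabla T(x)$ has rank at most one and we may take its kernel. If $\rho(x)\ge3\beta$, then $\nabla T(x)=0$. In the remaining case $\alpha=0$ near $x$, and for $v\perp\nabla\chi(x)$,

$$\langle v,\nabla T(x)v\rangle=\chi(x)\,\langle(\gamma\circ\zeta)'(p(x)-4),v\rangle\,\langle\nabla p(x),v\rangle. \tag{5.5}$$

This vanishes unless $j+0.1<p(x)<j+0.9$ for an integer $j\ge4$. In that case, for points near $x$, the weight in (5.4) is supported inside $(j,j+1)$ and is symmetric about $s_0$. Hence $p=s_0$ and $\nabla p=e/\|e\|^2$, where $e=u_{j+1}-u_j$. The derivative of $\gamma\circ\zeta$ in (5.5) is $\zeta'e'$, where $e'=\gamma(j-3)-\gamma(j-4)$. Since $|\langle e,e'\rangle|\le4\omega$,

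$$\langle e',v\rangle\langle e,v\rangle\le\tfrac12\big(\|e\|\|e'\|+\langle e,e'\rangle\big)\|v\|^2\le(1+3\omega)\|v\|^2.$$

Thus (5.5) is at most $\frac43\cdot\frac{1+3\omega}{2-2\omega}\|v\|^2\le0.7\|v\|^2$.

For (b), let $\|x-T(x)\|<\beta$ and suppose first that $\rho(x)>2\beta$. Since $\|x\|\ge\rho(x)$, we have $T(x)\ne0$. Therefore $\rho(x)<3\beta$ and $0<t(x)<s_0-3$. For an integer $i$ nearest to $s_0$ we then have $\langle u_i,T(x)\rangle\le\omega$, whereas (5.2) gives $\langle u_i,x\rangle\ge\frac12-\omega-3\beta$. This is a contradiction.

Hence $\rho(x)\le2\beta$ and $T(x)$ lies on the curve. It follows that $\rho(x)<\beta$, $\alpha(x)=1$ and $t(x)>s_0+3$. As $\|\gamma(t(x))-\gamma(s_0)\|<2\beta$, inequality (5.3) forces $s_0>m-8\beta$. Now (5.2) gives (b).

For (c), both mappings vanish near $x$ if $\|x\|>2$. Under the other hypothesis, (5.2) gives $\|x-\gamma(s)\|>0.2$ for all $s\ge j-5$. Near $x$, these parameters therefore have no effect on $\alpha$, $\chi$ or $p$. Wherever $p$ is defined near $x$ we have $p\le j-5$ and hence $t\le j$. The two curves agree up to parameter $j$, so the two mappings coincide. $\square$

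In the next theorem a method knows $S$ and may compute without restriction. It learns about $F$ only through evaluations, each of which returns $F$ and all its derivatives at a chosen point.

**Theorem 5.1** *There are absolute constants $c,\varepsilon_0>0$ and, for each integer $k\ge1$, a constant $L_k$, such that the following holds for all sufficiently large $n$. There are a polytope $S$ in the unit ball of $R^n$ and a finite family of smooth mappings $F$ satisfying, on $S$,*

$$\|\nabla F\|\le L_k,\qquad\lambda_1\ge-1,\qquad\lambda_j\ge c\min\{j,k\}\quad(2\le j\le n). \tag{5.6}$$

*Let $G=I$. Any randomized method that, for each member of the family, returns $x\in S$ with $f(x)<\varepsilon_0$ with probability at least $1/2$ needs at least $\exp(n/(10^5k^4))$ evaluations in the worst case. The same is true with $g$ in place of $f$.*

**Proof** For each sequence in Proposition 5.2 let

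$$F(x)=\frac1{C_0}\Big(x-T(x)+\frac\beta{40}B(x)\Big).$$

The first two bounds in (5.6) follow from Propositions 5.1 and 5.2. For $j\ge2$, put $i=\min\{j-2,k\}$. Intersect the subspace of Proposition 5.1(a), taken with index $i$, with that of Proposition 5.2(a). The intersection has codimension at most $j-1$, so

$$\lambda_j\ge\frac1{C_0}\Big(0.3+\frac\beta{80}(i+1)\Big)\ge c\min\{j,k\},\qquad c=\frac\beta{80C_0}.$$

Suppose that $x\in S$ and $\langle u_m,x\rangle<1/4$. Then $z=T(x)$ lies in a triangle and $\|x-z\|\ge\beta$. Monotonicity of $B$ gives $\langle B(x),x-z\rangle\ge\langle B(z),x-z\rangle\ge-20\|x-z\|$. Hence

$$C_0\langle F(x),x-z\rangle\ge\|x-z\|^2-\tfrac\beta2\|x-z\|\ge\tfrac12\|x-z\|^2.$$

Taking $y=x+(z-x)/(2C_0)$ in the definition of $f$, we get $f(x)\ge\varepsilon_0:=\beta^2/(8C_0^2)$. A successful output must therefore satisfy $\langle u_m,x\rangle\ge1/4$.

It remains to show that $u_m$ is hard to find, for which we use a standard argument (compare [6]). If $\|x\|\le2$ and $r$ members of $U$ satisfy $\langle u,x\rangle\ge1/4$, then $r/4\le2(r+r^2\omega)^{1/2}$. Thus $r\le177$.

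Consider a deterministic method making at most $Q$ evaluations, where $Q+1\le|U|^{1/2}/100$. We may assume that it makes exactly $Q$, and we regard its output as query $Q+1$. Choose a uniformly random sequence of $m=6(Q+1)$ distinct members of $U$. In an auxiliary run, answer query $q$ with the mapping built from $u_1,\dots,u_{6q}$. The method may act arbitrarily on inconsistent answers.

The $q$th query point $x^q$ then depends only on $u_1,\dots,u_{6q-6}$. Given these vectors, each later $u_i$ is uniform among at least $|U|-m$ possibilities. The probability that $\|x^q\|\le2$ and $\langle u_i,x^q\rangle\ge1/4$ for some $q$ and some $i>6q-6$ is therefore at most

$$\frac{177\,m(Q+1)}{|U|-m}<\frac14.$$

Outside this event, Proposition 5.2(c) shows that all auxiliary answers are the true ones. By induction the true run is then the auxiliary run, and its output is unsuccessful.

Averaging extends the bound $1/4$ on the success probability to randomized methods. Hence a method as in the theorem needs $Q+1>|U|^{1/2}/100$. Since $|U|=\lfloor\exp(n/(40000k^4))\rfloor$, the stated bound follows for large $n$. The last assertion holds because $f\le g$. $\square$

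Because (5.6) bounds all the eigenvalues at once, Theorems 4.1 and 5.1 together apply to arbitrary bounded sequences of lower bounds. The case $a_1\ge0$ is omitted below, since it is the monotone case.

**Theorem 5.2** *Let $K=K(1)$ and let $c$ be as in Theorem 5.1. Let $a_1\le a_2\le\cdots$ be a fixed bounded sequence with $a_1<0$, and put*

$$\tau=\sup_{k\ge1}\frac{a_{k+1}}{k|a_1|}.$$

*Consider the problems (1.1), in all dimensions, for which $S$ has diameter at most $D$ and, on $S$, $\|\nabla F\|\le L$ and $\lambda_j\ge a_j$ for every $j$.*

*(a) If $\tau>K$, a point $x\in S$ with $g(x)\le\varepsilon$ can be found with a number of evaluations and projections that is independent of $n$ and polynomial in $L$, $D$ and $1/\varepsilon$. The polynomial depends on the sequence.*

*(b) If $\tau\le c$, there are fixed $L$, $D$ and $\varepsilon>0$ for which every randomized method with success probability at least $1/2$ needs $e^{\Omega(n)}$ evaluations in the worst case.*

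**Proof** Put $\nu=|a_1|$. In case (a), condition (1.2) holds for some $k$, and Theorem 4.1 applies. In case (b), choose $k$ with $ck\nu\ge\sup_ja_j$. Then $a_j\le c\nu\min\{j,k\}$ for all $j\ge2$. The class therefore contains $\nu F$ for every mapping $F$ in Theorem 5.1, with $L=\nu L_k$ and $D=2$. Take $\varepsilon=\nu\varepsilon_0/2$. $\square$

## 6 Concluding remarks

For an example of (1.2) with moving exceptional directions, let $S$ be the unit simplex and

$$F_i(x)=E_i(x)-\frac{b}{x_i+1/k},$$

where $b>0$ and $E$ is any continuously differentiable mapping with $\|\nabla E\|\le\nu$. At most $k$ coordinates of $x$ exceed $1/k$, so $\lambda_{k+1}\ge bk^2/4-\nu$. Thus (1.2) holds in every dimension once $k\ge4(K+1)\nu/b$. The directions in which monotonicity may fail follow the largest coordinates of $x$.

Fixed point problems are another special case. If $T:S\to S$ and $F(x)=x-T(x)$, then $\|x-T(x)\|^2\le g(x)$. Condition (1.2) holds whenever the largest singular value of $\nabla T$ is at most $1+\nu$ and the $(k+1)$st largest is at most $1-Kk\nu$. For fixed $k$, such mildly expansive mappings can therefore be treated to any accuracy at a polynomial cost independent of $n$.

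When $n=k$, the second condition in (1.2) is void. The class thus contains arbitrary smooth problems in $k$ variables, for which $f$ may have nonglobal local minima. This is why the method of Section 4 is not a descent method. Its exponent $(1+\eta)k+1$ may be compared with the exponent $k-1$, which is optimal for the deterministic computation of approximate fixed points of Lipschitz mappings in fixed dimension $k$ [7].

The constants in Theorem 4.1 are very large, and we do not propose the method for practical use. Theorem 5.2 also leaves open the range $c<\tau\le K$. It shows that the boundary is given by linear growth of the eigenvalues, but it does not determine the slope.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition", arXiv:2504.03432 (2025).

[2] I. Anagnostides, I. Panageas and J. Yan, "On the role of geometry in solving variational inequalities", arXiv:2611.04151 (2026).

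[3] A. Auslender, *Optimisation: Méthodes Numériques* (Masson, Paris, 1976).

[4] S. Barman, "Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem", *SIAM Journal on Computing* 47 (2018) 960-981.

[5] F.E. Browder, "On continuity of fixed points under deformations of continuous mappings", *Summa Brasiliensis Mathematicae* 4 (1960) 183-191.

[6] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I", *Mathematical Programming* 184 (2020) 71-120.

[7] X. Chen and X. Deng, "Matching algorithmic bounds for finding a Brouwer fixed point", *Journal of the ACM* 55 (2008), Article 13.

[8] J. Diakonikolas, "Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion", arXiv:2506.17698 (2025).

[9] J. Diakonikolas, C. Daskalakis and M.I. Jordan, "Efficient methods for structured nonconvex-nonconcave min-max optimization", arXiv:2011.00364 (2020).

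[10] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems", *Mathematical Programming* 53 (1992) 99-110.

[11] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points", *Journal of Complexity* 5 (1989) 379-416.

[12] R. Kannan and T. Theobald, "Games of fixed rank: A hierarchy of bimatrix games", *Economic Theory* 42 (2010) 157-173.

[13] M.Y. Li and J.S. Muldowney, "On R.A. Smith's autonomous convergence theorem", *Rocky Mountain Journal of Mathematics* 25 (1995) 365-379.

[14] J. Mallet-Paret, "Negatively invariant sets of compact maps and an extension of a theorem of Cartwright", *Journal of Differential Equations* 22 (1976) 331-348.

[15] G.J. Minty, "On the maximal domain of a 'monotone' function", *Michigan Mathematical Journal* 8 (1961) 135-137.

[16] H. Moulin and S. Shenker, "Serial cost sharing", *Econometrica* 60 (1992) 1009-1037.

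[17] R.T. Rockafellar, "Monotone operators and the proximal point algorithm", *SIAM Journal on Control and Optimization* 14 (1976) 877-898.

[18] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria", in: *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science* (2016) 258-265.

[19] S.A. Vavasis, "Approximation algorithms for indefinite quadratic programming", *Mathematical Programming* 57 (1992) 279-311.

[20] L. Zhao, D. Zhu and S. Zhang, "New classes of non-monotone variational inequality problems solvable via proximal gradient on smooth gap functions", arXiv:2510.12105 (2025).
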